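\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Primal Separation Is Exponentially Easier than Separation for General Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Primal Separation for General Integer Programs}
\institute{}
\maketitle

\begin{abstract}
We determine the power of primal separation for integer programs $\max\{c^Tx \colon x\in P,\ x\text{ integer}\}$. Primal separation asks for an inequality that is valid for the integer hull, tight at a given vertex, and violated by a given point. For 0/1 programs, Eisenbrand, Rinaldi, and Ventura proved that this problem is polynomially equivalent to separation and to optimization.

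We show that the equivalence fails for general integer variables. Suppose an algorithm is given a vertex of the integer hull, a separation oracle for $P$, and an oracle that returns all facets of the integer hull through any feasible integer point. A deterministic algorithm still needs $2^{\Omega(n)}$ oracle calls to optimize or to separate, even if all coordinates have $O(n)$ bits. A randomized algorithm needs $n^{\Omega(\log n)}$ calls on instances of polynomial size.

We also give an algorithm that matches the deterministic bound up to a polynomial. If $P\subseteq[-U,U]^n$, the number of calls is polynomially related to $\min\{2^n,U\}$, apart from factors polynomial in the input size. The equivalence does extend to mixed 0/1 programs and to programs with a fixed number of variables of large range.

\keywords{Integer Programming \and Primal Separation \and Oracle Complexity \and Lattices}
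\end{abstract}

\section{Introduction}

Let $P\subseteq[-U,U]^n$ be a rational polytope with integer hull $P_I=\conv(P\cap\Z^n)$, and let $c\in\Z^n$. The optimization problem is to find a point of $P\cap\Z^n$ that maximizes $c^Tx$. Cutting plane methods attack it by generating valid inequalities for $P_I$ as they are needed. Dual methods, which move through infeasible points, rely on the following task.

\medskip
\noindent\textbf{The separation problem.} Given a rational point $x^*$, return an inequality that is valid for $P_I$ and violated by $x^*$, or report that $x^*\in P_I$.
\medskip

Primal methods \cite{Young,PadbergHong,LL02} move through feasible integer points. They only use inequalities that hold with equality at the current point.

\medskip
\noindent\textbf{The primal separation problem.} Given a rational point $x^*$ and a vertex $\hat x$ of $P_I$, return an inequality that is valid for $P_I$, tight at $\hat x$, and violated by $x^*$, or report that there is none.
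\medskip

Separation and optimization are polynomially equivalent \cite{GLS}, and primal separation is no harder than either \cite{PG85}. It often has simpler algorithms. Eisenbrand, Rinaldi, and Ventura \cite{ERV} and Letchford and Lodi \cite{LL03} gave several examples. Brandl and Schulz \cite{BS} added the $\{0,\frac12\}$-cuts of matrices with at most two odd entries per row or column.

For 0/1 polytopes the saving is at most polynomial: given a vertex of $P_I$, one can optimize with polynomially many calls to a primal separation oracle \cite{ERV}; see also \cite{Schulz}. This is the theorem that turns the procedures of \cite{BS,ERV} into optimization algorithms. To our knowledge, it has remained open whether it holds for general integer variables. The reduction of separation to primal separation in \cite{LL03} does not decide this, because it replaces the given polytope by another one.

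There were reasons to expect a positive answer. Schulz and Weismantel \cite{SW} showed that a directed augmentation oracle suffices to solve general integer programs in time polynomial in $n$, $\log U$, and the length of $c$. Bonifas and Dadush \cite{BD} showed that a randomized walk guided by the Voronoi cell of a lattice finds a closest vector in polynomially many steps. Separating over that cell is primal separation for the lattice lifted to a paraboloid. Finally, the known $2^{\Omega(n)}$ lower bound for integer optimization with a separation oracle for $P$ (see \cite{Basu}) hides a point among the vertices of a cube, and primal separation defeats such instances.

We work in the oracle model of \cite{GLS}. The input consists of $n$, $U$, $c$, a vertex $x^0$ of $P_I$, and a number $\varphi$ such that $P$ is described by inequalities of encoding length at most $\varphi$. Its \emph{size} is $n+\log U+\varphi$ plus the encoding length of $c$. An algorithm may call a separation oracle for $P$ and a primal separation oracle for $P_I$. Their answers have length polynomial in the size and in the length of the query.

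Our lower bounds allow unlimited computation and a stronger second oracle. Given any $\hat x\in\Z^n$, the \emph{cone oracle} either reports that $\hat x\notin P$ or returns the whole tangent cone
\[
T(\hat x)=\{\theta(x-\hat x)\colon x\in P_I,\ \theta\ge0\}.
\]
One call thus answers all primal separation queries at $\hat x$, and $\hat x$ need not be a vertex. Our first contribution is that even this oracle does not make optimization polynomial.

\begin{theorem}\label{thm:det}
Let $n$ be sufficiently large and let $1\le N\le 2^{n/2000}$ be an integer. There is a family of instances in dimension $n$, of size polynomial in $n$ and with $U=O(n^6N^4)$, on which every deterministic optimization algorithm needs at least $N$ calls to the separation oracle for $P$ and the cone oracle in the worst case.
\end{theorem}

\begin{theorem}\label{thm:rand}
For infinitely many $n$, there is a family of instances in dimension $n$, of size polynomial in $n$, on which every randomized optimization algorithm with success probability at least $\frac12$ needs $n^{\Omega(\log n)}$ calls to these two oracles in the worst case.
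\end{theorem}

Both bounds carry over to separation for $P_I$, and even to testing membership in $P_I$ (Corollary~\ref{cor:sep}).

The second contribution is an upper bound (Theorem~\ref{thm:upper}). If all but $d$ variables have absolute value at most $k$, then $2^d$ times a polynomial in $k$ and the size is enough. Taking $d=n$, or $d=0$ and $k=U$, and comparing with Theorem~\ref{thm:det} shows that the deterministic oracle complexity is $\min\{2^n,U\}^{\Theta(1)}$, up to factors polynomial in the size.

\section{Lower bounds for optimization with a cone oracle}

Our polytopes are bounded by hyperplanes that touch a paraboloid above lattice points. This is the classical lifting of a Voronoi diagram \cite{ES}. If all these hyperplanes are present, every point of tangency is a vertex of the integer hull. If suitable hyperplanes near such a point are removed, new integer points appear around it, and it falls into the relative interior of a facet. Its tangent cone is then a halfspace, which says nothing about the location of the new points.

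We will arrange that this happens to every point the algorithm tries near the optimum. The algorithm can still walk along edges from $x^0$, but this walk is too long.

Let $m=n-1$ and write points of $\R^n$ as $(z,y)\in\R^m\times\R$. Fix a positive definite matrix $G\in\Z^{m\times m}$ of encoding length polynomial in $m$. Put $\ip{z}{z'}=z^TGz'$ and $|z|=\ip zz^{1/2}$. All distances and balls refer to this norm, and we write $\Lambda$ for $\Z^m$ equipped with it.

Let $R$ be an integer such that $\Lambda$ contains $m$ linearly independent vectors whose norms sum to at most $R$. Tiling $\R^m$ by the parallelepiped that they span shows that
\begin{equation}\label{eq:R}
\text{every $z$ is a convex combination of points $w\in\Lambda$ with $|w-z|\le R$.}
\end{equation}
Let $b$ be a shortest nonzero lattice vector. Since $|b|\le R$, it has an integer multiple $b'$ with $2R\le|b'|\le3R$. Given a number $N$ of queries, set
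\[
D=7mNR,\qquad \rho=40DN .
\]

We call $Q\subseteq\Lambda$ \emph{admissible} if it contains all $w\in\Lambda$ with $|w|\ge\rho/2$ and if $\dist(z,Q)\le D$ for all $z\in\R^m$. In particular, $\Lambda$ is admissible. For $w\in\Lambda$, let
\[
\ell_w(z)=2\ip wz-|w|^2=|z|^2-|z-w|^2 .
\]
This affine function has integer coefficients. For admissible $Q$, define
\begin{align*}
P(Q)&=\{(z,y)\colon y\le\rho^2,\ y\ge\ell_w(z)\text{ for all }w\in Q\}\\
&=\{(z,y)\colon |z|^2-\dist(z,Q)^2\le y\le\rho^2\}.
\end{align*}
We denote its set of integer points by $X(Q)$ and the tangent cone of $P(Q)_I$ at $x$ by $T_Q(x)$.

All points of $P(Q)$ satisfy $|z|<2\rho$ and $-D^2\le y\le\rho^2$. Keeping only the inequalities with $|w|\le3\rho$, together with $y\le\rho^2$, changes nothing over the ball $|z|\le2\rho$. By convexity it changes nothing at all. Hence $P(Q)$ is a polytope, and $\varphi$ and $\log U$ can be taken polynomial in $m$ and $\log\rho$.

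Note that $X(\Lambda)\subseteq X(Q)$. Moreover,
\begin{equation}\label{eq:inner}
|z|\le\rho-R\ \text{ and }\ |z|^2+R^2\le y\le\rho^2\quad\Longrightarrow\quad(z,y)\in P(\Lambda)_I .
\end{equation}
To see this, write $z=\sum_j\theta_jw_j$ as in \eqref{eq:R}. The points $(w_j,|w_j|^2)$ and $(w_j,\rho^2)$ lie in $X(\Lambda)$, and $\sum_j\theta_j|w_j|^2=|z|^2+\sum_j\theta_j|w_j-z|^2\le|z|^2+R^2$.

We fix the following separation oracle for $P(Q)$. On the query $(z,y)$, it returns the inequality $y\le\rho^2$ if that is violated. Otherwise it takes the lexicographically first point $w\in Q$ nearest to $z$. It returns $y\ge\ell_w(z)$ if that is violated, and accepts the query if not.

The \emph{anchor} of a query $(z,y)$ to either oracle is the lexicographically first point of $\Lambda$ nearest to $z$. The first lemma shows that answers only depend on a neighborhood of the anchor.

\begin{lemma}\label{lem:local}
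Suppose two admissible sets $Q$ and $Q'$ agree on the closed ball of radius $4D$ around $w\in\Lambda$. Then every query with anchor $w$ has the same answer for $Q$ and for $Q'$.
\end{lemma}

\begin{proof}
If $|z-w|\le3D$, then $z$ has the same nearest points in $Q$ and in $Q'$. This settles the claim for the separation oracle. It also shows that $X(Q)$ and $X(Q')$ have the same points $(\sigma,h)$ with $|\sigma-w|\le3D$.

Now let $x=(w,y)\in X(Q)$ and $s=(\sigma,h)\in X(Q')\setminus X(Q)$. By symmetry, it suffices to show that $s-x\in T_Q(x)$. We know that $|\sigma-w|>3D$. Since $s\notin X(\Lambda)$, we have $\sigma\notin Q'$, and thus $|\sigma|<\rho/2$. Also $|w|\le\rho$, because either $|w|<\rho/2$ or $w\in Q$. The midpoint $(\bar z,\bar y)$ of $x$ and $s$ therefore satisfies $|\bar z|\le3\rho/4\le\rho-R$ and
\[
\rho^2\ \ge\ \bar y\ \ge\ \frac{|w|^2+|\sigma|^2}{2}-D^2\ =\ |\bar z|^2+\frac{|w-\sigma|^2}{4}-D^2\ \ge\ |\bar z|^2+R^2 .
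\]
By \eqref{eq:inner}, the midpoint lies in $P(\Lambda)_I\subseteq P(Q)_I$. Hence $s-x\in T_Q(x)$. \qed
\end{proof}

A \emph{cover} of $w\in\Lambda$ is the union of the $2m$ open balls with centers $w\pm u_i$ and radii $|u_i|$, where $u_1,\dots,u_m\in\Lambda$ are linearly independent and $|u_i|\le R$. A cover of $w$ does not contain $w$, and it lies within distance $2R\le D$ of $w$. We call $w$ \emph{flat} in $Q$ if $w\in Q$, $|w|\le\rho/4$, and some cover of $w$ is disjoint from $Q$.

\begin{lemma}\label{lem:flat}
Let $w$ be flat in an admissible set $Q$. Then both $P(Q)$ and $P(Q)_I$ coincide with the wedge $\{(z,y)\colon\ell_w(z)\le y\le\rho^2\}$ for all $z$ in a neighborhood of $w$. The answer to a query with anchor $w$ is determined by the query alone.
\end{lemma}

\begin{proof}
We have $\dist(w\pm u_i,Q)=|u_i|$ and $\ell_w(w\pm u_i)\le|w\pm u_i|^2<\rho^2$. Hence $X(Q)$ contains the points $(w\pm u_i,\ell_w(w\pm u_i))$ and $(w\pm u_i,\rho^2)$. Their convex hull is the part of the wedge above $\conv\{w\pm u_1,\dots,w\pm u_m\}$, a set with $w$ in its interior. On the other hand, $P(Q)$ is contained in the wedge because $w\in Q$. This proves the first claim and determines the answer of the cone oracle.

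Since $w\in Q$, the anchor is also the lexicographically first nearest point of $Q$. This determines the answer of the separation oracle. \qed
\end{proof}

We call the answers described by Lemma~\ref{lem:flat} the \emph{default answers}.

It remains to fix the explicit part of the input, which will not depend on $Q$. By \eqref{eq:R}, there is $w^0\in\Lambda$ with $\rho-2R\le|w^0|\le\rho$. The point $x^0=(w^0,|w^0|^2)$ is the unique minimizer of $y-\ell_{w^0}(z)$ over $X(\Lambda)$, so it is a vertex of $P(\Lambda)_I$. By Lemma~\ref{lem:local}, it is a vertex of $P(Q)_I$ for every admissible $Q$. The objective is to maximize $\ip bz-y$, that is, $c=(Gb,-1)$.

\begin{lemma}\label{lem:opt}
If $Q$ is admissible and $(w,y)\in X(Q)$ is optimal, then $|w|<2D$ and $w$ is not flat in $Q$.
\end{lemma}

\begin{proof}
The origin is feasible, so $0\le\ip bw-y\le D|w|-|w|^2+D^2$. This gives $|w|<2D$. If $w$ were flat, then $(w,y)$ would also be optimal over the wedge of Lemma~\ref{lem:flat}. The objective decreases in $y$, so the point would lie on the lower boundary of the wedge. On that boundary the objective is $\ip{b-2w}{z}+|w|^2$, which has a local maximum only if $b=2w$. This is impossible for a shortest nonzero lattice vector. \qed
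\end{proof}

In both proofs below, we consider an algorithm that makes fewer than $N$ calls. We pad its run to $N-1$ queries and treat its output as an $N$-th query. Let $w_j$ be the anchor of query $j$, and put
\[
r_j=\rho/4-6Dj\qquad(j=0,\dots,N).
\]
Query $j$ and its anchor are \emph{deep} if $|w_j|<r_j$, and \emph{shallow} otherwise. Since $r_N=4DN$, Lemma~\ref{lem:opt} implies that
\begin{equation}\label{eq:fail}
\text{the algorithm fails on $P(Q)$ if all its deep anchors are flat in $Q$.}
\end{equation}
Conceding one layer per query in this way is a familiar device in lower bounds for path following; compare \cite{HY}.

\subsection{Deterministic algorithms}

We use a resisting oracle in the sense of \cite{NY}. It gives the default answer to each deep query and postpones the choice of a cover for as long as possible. When the cover is finally chosen, it must avoid all other deep anchors.

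We therefore need a lattice in which few points cannot enclose a given one. The effect is related to the fact that a ball cannot be approximated well with few facets or vertices \cite{Elekes}.

A theorem of Conway and Thompson \cite[Ch.~II, Thm.~9.5]{MH} provides, for every $m$, a self-dual lattice of rank $m$ whose nonzero vectors have squared norm at least $(1-o(1))\,m/(2\pi e)$. For large $m$, their norm is thus at least $\lambda:=\sqrt{m/18}$. Let $\Lambda$ be such a lattice; we choose coordinates after the next lemma. Its proof is a standard computation with discrete Gaussians \cite{Ban,MR}.

\begin{lemma}\label{lem:gauss}
Let $m$ be sufficiently large, and let $W$ be a set of at most $2^{m/1500}$ nonzero vectors of $\Lambda$. Then there are linearly independent $u_1,\dots,u_m\in\Lambda$ with $|u_i|\le m$ and $2|\ip{u_i}{w}|\le|w|^2$ for all $i$ and all $w\in W$.
\end{lemma}

\begin{proof}
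Let $F(t)=\sum_{u\in\Lambda}\exp(-\pi|u-t|^2/16)$. Since $\Lambda$ is self-dual, Poisson summation gives
\[
F(t)=4^m\sum_{v\in\Lambda}\exp(-16\pi|v|^2)\cos(2\pi\ip vt).
\]
By a packing argument, at most $(2j+3)^m$ lattice points have norm below $(j+1)\lambda$. The terms with $v\ne0$ therefore contribute at most
\[
\sum_{j\ge1}\bigl((2j+3)\exp(-8\pi j^2/9)\bigr)^m\le\sum_{j\ge1}3^{-jm}\le\tfrac12
\]
to the sum in absolute value. Hence $\frac12\cdot4^m\le F(t)\le\frac32\cdot4^m$ for all $t$.

Draw $u\in\Lambda$ with probability $\exp(-\pi|u-t|^2/16)/F(t)$. Let $a$ be a unit vector and $r=\lambda/4$. If $\ip{u-t}{a}\ge r$, then $|u-t|^2\ge|u-t-ra|^2+r^2$. It follows that
\begin{equation}\label{eq:tail}
\Pr[\ip{u-t}{a}\ge r]\le\exp(-\pi r^2/16)\,\frac{F(t+ra)}{F(t)}\le3\exp(-m/1467).
\end{equation}

Suppose that $u_1,\dots,u_{i-1}$ have been found, where $i\le m$. Take a unit vector $f$ orthogonal to them, and let $t=rf$. Let $A$ consist of the vectors $w/|w|$ for $w\in W$ and of an orthonormal basis containing $f$. For large $m$ we have $6(2^{m/1500}+m)\exp(-m/1467)<1$. By \eqref{eq:tail}, some $u_i\in\Lambda$ thus satisfies $|\ip{u_i-t}{a}|<r$ for all $a\in A$.

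Then $\ip{u_i}{f}>0$, so $u_i$ is independent of its predecessors. Furthermore, $|\ip{u_i}{a}|\le\lambda/2$ for all $a\in A$. This yields $|u_i|\le\sqrt m\,\lambda/2\le m$ and $2|\ip{u_i}{w}|\le\lambda|w|\le|w|^2$ for $w\in W$. \qed
\end{proof}

Applying the lemma to $W=\emptyset$ shows that we may take $R=m^2$. The parallelepiped spanned by the resulting vectors contains a basis $b_1,\dots,b_m$ of $\Lambda$, so $|b_i|\le m^2$. We use $\ip z{b_1},\dots,\ip z{b_m}$ as the coordinates of $z$. By self-duality, this identifies $\Lambda$ with $\Z^m$. The matrix $G$ is the inverse of the unimodular matrix $(\ip{b_i}{b_j})_{i,j}$, so it is integral and has polynomial encoding length.

In these coordinates, $\|z\|_\infty\le m^2|z|$. Hence $P(Q)\subseteq[-U,U]^n$ for $U=\rho^2=(280m^3N^2)^2$.

\begin{proof}[of Theorem~\ref{thm:det}]
The family consists of the polytopes $P(Q)$ with $Q$ admissible. Note that $N\le2^{m/1500}$. The adversary builds covers for the deep anchors, one for each. At any time, its \emph{current set} is $\Lambda$ minus the covers built so far.

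The current set is always admissible. Indeed, all covers lie within distance $\rho/4+D<\rho/2$ of the origin, and they consist of at most $2mN$ open balls of radius at most $R$. Given $z$, take $w\in\Lambda$ with $|w-z|\le R$. Each ball contains at most one of the points $w+ib'$, $0\le i\le2mN$. One of these points therefore remains, and its distance from $z$ is at most $R+6mNR\le D$.

To \emph{cover} a deep anchor $w$, the adversary applies Lemma~\ref{lem:gauss} to the differences $w'-w$, where $w'\ne w$ ranges over the deep anchors seen so far. The resulting cover contains none of these anchors, because
\[
|w'-(w\pm u_i)|^2=|w'-w|^2\mp2\ip{u_i}{w'-w}+|u_i|^2\ge|u_i|^2 .
\]
After receiving query $j$, the adversary proceeds as follows.
\begin{enumerate}
\item It covers every deep anchor $w$ among those of queries $1,\dots,j$ that satisfies $|w|\ge r_j-5D$ and has no cover yet.
\item If query $j$ is deep, it gives the default answer. Otherwise it gives the correct answer for the current set.
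\end{enumerate}
After query $N$, it covers all remaining deep anchors. Let $Q$ be the final set. We claim that all answers are correct for $Q$.

Consider the deep queries first. A cover built in round $j$ avoids the deep anchors of rounds $1,\dots,j$ by construction. Its points have norm at least $r_j-6D$, so it avoids all later deep anchors as well. The covers built at the end avoid all deep anchors. Thus every deep anchor belongs to $Q$, and it is flat because its own cover was removed. By Lemma~\ref{lem:flat}, the default answers are correct.

Now let query $j$ be shallow. Every cover built after round $j$ belongs to an anchor of norm less than $r_j-5D$, so its points have norm less than $r_j-4D$. Since $|w_j|\ge r_j$, these covers miss the ball of radius $4D$ around $w_j$. By Lemma~\ref{lem:local}, the answer given in round $j$ is correct for $Q$.

The run is therefore the true run of the algorithm on $P(Q)$. By \eqref{eq:fail}, its output is not optimal. \qed
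\end{proof}

\subsection{Randomized algorithms}

Against a randomized algorithm, $Q$ has to be chosen in advance. We delete a small random fraction of the lattice points, so that a deep query is unlikely to hit a deleted point. At the same time, all remaining points near the origin should be flat.

This is possible if $\Lambda$ has many shortest vectors. If $u$ is one of them, then the open ball of radius $|u|$ around $w+u$ contains no lattice point except its center. Deleting this center therefore empties the ball.

Let $m=2^\kappa$ with $\kappa$ large, and let $\Lambda$ be the Barnes--Wall lattice of rank $m$. We use three known facts \cite{CS,NRS}. First, after scaling, it has an integral Gram matrix $G$ of encoding length polynomial in $m$. Second, its set $M$ of shortest nonzero vectors has cardinality
\[
K=\prod_{i=1}^\kappa(2^i+2)\ge m^{\kappa/2}.
\]
Third, its automorphism group acts irreducibly on $\R^m$. The last fact implies that $\sum_{u\in M}\ip ua^2=K|b|^2/m$ for every unit vector $a$. Each term is at most $|b|^2$, so every linear hyperplane misses at least $K/m$ vectors of $M$.

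\begin{proof}[of Theorem~\ref{thm:rand}]
Let $R$ be the sum of the norms of the basis vectors, rounded up. Let $p=K^{-1/3}$ and $N=\lfloor K^{1/3}/10\rfloor=n^{\Omega(\log n)}$. Then $\log\rho$ and the size of the instances are polynomial in $m$. Since lattice points have mutual distance at least $1$, at most $(2\rho+1)^m=2^{m^{O(1)}}$ of them have norm at most $\rho$.

We obtain $Q$ from $\Lambda$ by deleting each point of norm less than $\rho/2$ independently with probability $p$. Let $\mathcal E$ be the event that $Q$ is admissible and that every $w\in Q$ with $|w|\le\rho/4$ is flat. We first show that $\Pr[\mathcal E]=1-o(1)$.

If $Q$ is not admissible, then for some $w\in\Lambda$ with $|w|<\rho/2$, all points $w+ib'$, $0\le i\le2mN$, have been deleted. This has probability at most $2^{m^{O(1)}}2^{-N}=o(1)$.

Next, fix $w\in\Lambda$ with $|w|\le\rho/4$. Call a pair $\{u,-u\}\subseteq M$ \emph{good} if both $w+u$ and $w-u$ have been deleted. The pairs are good independently, each with probability $p^2$. If the good pairs span $\R^m$, then $w$ has a cover that is disjoint from $Q$. Otherwise, they all lie in one of the at most $K^m$ hyperplanes spanned by vectors of $M$. Each such hyperplane misses at least $K/(2m)$ pairs. The probability of this case is thus at most
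\[
K^m\exp\bigl(-p^2K/(2m)\bigr)=K^m\exp\bigl(-K^{1/3}/(2m)\bigr).
\]
Since $K^{1/3}$ grows faster than every polynomial in $m$, the sum over all $w$ is $o(1)$.

Now fix the random bits of the algorithm, and consider the following simulated run. A deep query receives the default answer. A shallow query $j$ receives the answer for
\[
Q^j=Q\cup\{w\in\Lambda\colon|w|<r_j-4D\},
\]
or some fixed answer if $Q^j$ is not admissible.

In this run, $w_j$ depends only on which points of norm at least $r_{j-1}-4D$ have been deleted. A deep anchor has norm less than $r_j<r_{j-1}-4D$. Hence the probability that $w_j$ is deep and deleted is at most $p$. With probability at least $1-Np\ge\frac9{10}$, all deep anchors belong to $Q$.

Suppose that this happens and that $\mathcal E$ holds. Then all deep anchors are flat, so the default answers are correct for $Q$. For a shallow query $j$, the sets $Q\subseteq Q^j$ are both admissible and agree within distance $4D$ of $w_j$. Its answer is correct by Lemma~\ref{lem:local}. The simulated run is thus the true run, and the algorithm fails by \eqref{eq:fail}.

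Conditioned on $Q$ being admissible, the success probability is therefore at most $\frac1{10}+o(1)$. Averaging over the random bits gives an admissible $Q$ on which it is less than $\frac12$. \qed
\end{proof}

\begin{corollary}\label{cor:sep}
Given the two oracles, deciding whether a rational point of polynomial encoding length lies in $P_I$ takes $2^{\Omega(n)}$ calls deterministically. For infinitely many $n$, it takes $n^{\Omega(\log n)}$ calls with error probability at most $\frac13$. The same bounds hold for the separation problem.
\end{corollary}

\begin{proof}
By \eqref{eq:inner}, the point $(0,\rho^2/2)$ lies in the interior of $P(Q)_I$ for every admissible $Q$. Given an interior point of a polytope and a bound on the encoding length of its vertices, an optimal vertex can be found with polynomially many membership tests \cite[Chs.~4 and~6]{GLS}. In the randomized case, we repeat each test and take the majority. Now apply Theorems~\ref{thm:det} and~\ref{thm:rand}. \qed
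\end{proof}

\section{An algorithm for few variables of large range}

We now return to the ordinary primal separation oracle, which only accepts vertices. The lower bounds used many variables of large range. The next theorem shows that this is necessary.

Its proof descends through faces on which one more coordinate is fixed, as in the diameter bound of Kleinschmidt and Onn \cite{KO}. It then returns along parametric paths. For $d=0$, this follows the ideas behind the short simplex paths of Del Pia and Michini \cite{DM} and Black \cite{Black}. The variables of large range are handled by the centerpoint method of Basu and Oertel \cite{BO}.

\begin{theorem}\label{thm:upper}
Suppose that $|x_i|\le k$ for all $x\in P_I$ and $i=1,\dots,n-d$. Then the optimization problem can be solved deterministically with a number of oracle calls that is at most $2^d$ times a polynomial in $k$ and the size. For fixed $d$, it can be solved in time polynomial in $k$ and the size.
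\end{theorem}

\begin{proof}
Let $L=2U+1$ and replace $c$ by $L^nc+(1,L,\dots,L^{n-1})$. Distinct integer points of $[-U,U]^n$ now have distinct objective values, and strict comparisons under the old objective are preserved. Put $p=n-d$.

We first describe a pivot step. Let $i\le p$, let $F$ be a face of $P_I$ of the form $\{x\in P_I\colon x_1=\alpha_1,\dots,x_{i-1}=\alpha_{i-1}\}$, and let $v$ be a vertex of $F$. Primal separation at $v$ is separation for the pointed cone $T(v)$, whose description has inequalities of polynomial encoding length. We can therefore separate over
\[
S^\pm=\{r\in T(v)\colon r_1=\dots=r_{i-1}=0,\ r_i=\pm1\}.
\]
By \cite[Ch.~6]{GLS}, we can test in polynomial time whether $S^\pm$ is empty, and find an optimal vertex for any linear function that is bounded on it. A vertex $r$ of $S^\pm$ is the direction of an edge of $F$ at $v$. The other end of this edge is $v+jr$, where $j$ is the largest number in $\{1,\dots,2k\}$ with $v+jr\in P\cap\Z^n$. We find it with at most $2k$ calls to the oracle for $P$.

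The algorithm has three phases. The first starts at $x^0$ with $F_0=P_I$. For $i=1,\dots,p$, it pivots in $F_{i-1}$ along vertices of $S^-$ until $S^-$ is empty. This takes at most $2k$ steps and ends at a vertex whose $i$-th coordinate $\alpha_i$ is minimal over $F_{i-1}$. Hence $F_i=\{x\in F_{i-1}\colon x_i=\alpha_i\}$ is again a face of $P_I$.

The second phase finds the best integer point of $P$ with $x_i=\alpha_i$ for all $i\le p$. This point is the optimal vertex of $F_p$. For fixed $d$, Lenstra's algorithm in its oracle form \cite[Sect.~6.7]{GLS} finds it in polynomial time.

For general $d\ge1$, we maintain a set $Z$ of candidates, initially $([-U,U]\cap\Z)^d$. Consider the sets $\conv Z'$ with $Z'\subseteq Z$ and $|Z'|>(1-2^{-d})|Z|$. Any $2^d$ of them share an integer point. By Doignon's theorem \cite{Doignon}, all of them share an integer point $z$. Consequently, every closed halfspace containing $z$ contains at least $2^{-d}|Z|$ candidates.

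We query $(\alpha,z)$. If it is infeasible, we discard the candidates that violate the returned inequality. If it is feasible, we record it and discard the candidates that are no better. In both cases, all candidates in a closed halfspace containing $z$ are removed. After $O(2^dd\log L)$ calls, $Z$ is empty and the best recorded point is optimal.

The third phase turns an optimal vertex $v$ of $F_i$ into one of $F_{i-1}$, for $i=p,\dots,1$. We maintain the invariant
\begin{equation}\label{eq:inv}
c^Tx\le c^Tv\quad\text{for all }x\in F_{i-1}\text{ with }x_i\le v_i .
\end{equation}
It holds initially, because these points form $F_i$. If $S^+$ is empty, then $v$ is optimal for $F_{i-1}$. Otherwise, let $\mu=\max\{c^Tr\colon r\in S^+\}$. This is finite, since \eqref{eq:inv} gives $c^Tr\le0$ on the recession cone of $S^+$. Every $x\in F_{i-1}$ with $x_i>v_i$ satisfies
\begin{equation}\label{eq:slope}
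c^T(x-v)\le\mu\,(x_i-v_i).
\end{equation}
If $\mu\le0$, then $v$ is optimal for $F_{i-1}$. If $\mu>0$, we pivot along an optimal vertex of $S^+$ to a vertex $v'$, for which \eqref{eq:slope} is an equality. Together, \eqref{eq:inv} and \eqref{eq:slope} give the invariant for $v'$. The $i$-th coordinate grows by at least $1$ in each step, so $2k$ steps suffice.

In total, the algorithm makes at most $4kp$ pivot steps and ends at the optimal vertex of $F_0=P_I$. \qed
\end{proof}

The exponential dependence on $d$ cannot be avoided, as one sees by adding variables fixed at $0$ to the instances of Theorem~\ref{thm:det}. Continuous variables, on the other hand, cause no difficulty.

\begin{corollary}
For mixed 0/1 programs, optimization reduces in polynomial time to separation for $P$ and primal separation for the mixed-integer hull, given a vertex of that hull.
\end{corollary}

\begin{proof}
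Let the first $p$ variables be the binary ones. Each vertex of the hull is a vertex of a slice of $P$ in which these variables are fixed, so it has polynomial encoding length. The first and third phases only use edges along which a binary variable changes. They apply as before, with mixed-integer feasibility as the test for the end of an edge. The second phase is a linear program over a slice of $P$, for which we compute an optimal vertex. \qed
\end{proof}

\section{Conclusion}

Like the theorem of Eisenbrand, Rinaldi, and Ventura, our results concern reductions that access one polytope through oracles. The lower bounds are unconditional, but the hard polytopes have exponentially many facets. We do not know a class of explicit systems $Ax\le b$, each given with a vertex of its integer hull, for which primal separation is polynomial and optimization is hard under a standard assumption. By Theorem~\ref{thm:upper}, such a class needs an unbounded number of variables of superpolynomial range.

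For randomized algorithms, a gap remains between $n^{\Omega(\log n)}$ and $2^{O(n)}$. The proof of Theorem~\ref{thm:rand} only requires an integral Gram matrix of polynomial encoding length and many shortest vectors outside every hyperplane. Lattices with exponentially many such vectors would give an exponential bound. Conversely, a quasi-polynomial randomized algorithm would show that no such lattices exist.

\end{document}
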